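# Forward steps versus resolvent steps for sums of potential and cocoercive operators: the deterministic complexity region up to absolute constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-dimensional Hilbert space, we consider the equation $\nabla f(x)+B(x)=0$, where $f$ is convex with $L$-Lipschitz gradient, $B$ is $\lambda$-cocoercive, and a solution has norm at most $R$. An algorithm may evaluate $\nabla f$, $B$, their sum, the proximal mapping of $f$, and the resolvent of $B$, with a separate budget for each operation. For $\varepsilon\le10^{-6}\min(L,1/\lambda)$, we determine up to absolute constants all the budgets with which a deterministic algorithm can guarantee a residual $\varepsilon R$. In particular, mixing explicit and implicit steps on an operator saves at most a constant factor. The lower bound rests on a linear cocoercive operator which acts as a spring at equilibrium, but takes many forward evaluations to traverse. The upper bound follows from the Lyapunov analysis of an accelerated splitting algorithm with relative errors.

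## 1. Introduction and main result

Let $\mathcal H$ be an infinite-dimensional real Hilbert space. Adly, Attouch and Vo [1] studied inertial algorithms for the problem

$$\text{find }x\in\mathcal H:\qquad A(x):=\nabla f(x)+B(x)=0. \tag{1.1}$$

Their algorithm (DINAAM-split) is explicit in $\nabla f$ and implicit in $B$, while (DINAAM-split-var) makes the opposite choice. They prove weak convergence of both, and point to accelerated methods adapted to the two operators as a next step.

We determine how far such an improvement can go. The comparison includes all deterministic algorithms built from these operations, in particular those which switch adaptively between the two splittings.

### 1.1 General presentation

Our standing assumptions are:

- **(A1)** $f:\mathcal H\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz, with $L>0$;
- **(A2)** $B:\mathcal H\to\mathcal H$ satisfies $\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2$ for all $x,y$, with $\lambda>0$;
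- **(A3)** $A$ has a zero of norm at most $R$, with $R>0$.

Five kinds of calls are available, each with a finite budget.

| Call | Answer | Budget |
|---|---|---|
| explicit, on $f$ | $\nabla f(x)$ | $N_f$ |
| implicit, on $f$ | $x'=(\mathrm{Id}+s\nabla f)^{-1}x$ and $\nabla f(x')$ | $P_f$ |
| explicit, on $B$ | $B(x)$ | $N_b$ |
| implicit, on $B$ | $x'=(\mathrm{Id}+sB)^{-1}x$ and $B(x')$ | $P_b$ |
| on the sum | $A(x)$ | $N_A$ |

Any $s\ge0$ is allowed, so an implicit call can serve as an explicit one. We exclude the resolvent of $A$, since one call to it with large $s$ gives an arbitrarily small residual.

An *algorithm* knows $L,\lambda,R,\varepsilon$. It chooses each call, and finally an output $\hat x$, as an arbitrary deterministic function of the previous answers, without exceeding its budgets. Set

$$M=\frac1\lambda,\qquad \Lambda=\min(L,M),\qquad n_0=\sqrt{\frac\Lambda\varepsilon},\qquad n_f=\sqrt{\frac L\varepsilon},\qquad n_b=\frac M\varepsilon .$$

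The work available for the two operators is measured by

$$W_f=\frac{P_f}{n_0}+\frac{N_f+N_A}{n_f},\qquad W_b=\frac{P_b}{n_0}+\frac{N_b^*}{n_b},$$

where

$$N_b^*=N_b+\min(N_A,\,N_f+P_f)+N_A\sqrt{\Lambda/L}.$$

**Theorem 1.1.** *There is an absolute constant $C$ with the following properties.*

*(i) Suppose that $0<\varepsilon\le10^{-6}\Lambda$ and $\min(W_f,W_b)\le10^{-3}$. For every algorithm there is a problem satisfying (A1)–(A3), with $f$ quadratic and $B$ linear, on which $\|A(\hat x)\|>\varepsilon R$.*

*(ii) Suppose that $0<\varepsilon\le\Lambda$ and $\min(W_f,W_b)\ge C$. Then some algorithm guarantees $\|A(\hat x)\|\le\varepsilon R$ on every problem satisfying (A1)–(A3).*

For example, take $L=\lambda=1$. A budget of order $\varepsilon^{-1/2}$ gradients and resolvents of $B$ is sufficient. If only a small constant fraction of these resolvents is allowed, then order $\varepsilon^{-1}$ evaluations of $B$ or $A$ are needed, just as if no resolvent were available. This remains true however many calls on $f$ are made.

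### 1.2 Historical aspects: the potential case

For $B=0$ and explicit calls, the optimal order is $\sqrt{L/\varepsilon}$. The lower bound goes back to Nemirovski [16]; see Lan–Ouyang–Zhang [13] for upper bounds and their history. For a sum of two smooth convex functions, Lan–Ouyang [11] and Kovalev et al. [10] obtain a separate gradient count for each term.

Woodworth–Srebro [21] prove lower bounds for sums of convex functions with gradient and proximal calls, which they count together. We borrow their device of distributing the links of Nesterov's quadratic chain [17] between the summands; see also Arjevani–Shamir [3].

### 1.3 Historical aspects: the nonpotential case

For $f=0$ and explicit calls, Halpern's iteration has complexity $O(M/\varepsilon)$ (Lieder [14]), and this is optimal (Park–Ryu [18]). For linear problems, the influence of the spectrum on methods that evaluate only $A$ is discussed by Azizian et al. [4].

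For a gradient plus a monotone Lipschitz operator, Chen–Lan–Ouyang [7] obtain $O(\sqrt{L/\varepsilon}+M/\varepsilon)$ iterations for a gap criterion. Lan–Ouyang [12] reduce the number of gradients to $O(\sqrt{L/\varepsilon})$. The recent preprint [22] gives separate upper and lower bounds for three oracles in saddle-point problems.

### 1.4 Link with lower bounds for a single kind of call

The individual orders in Theorem 1.1 are therefore familiar. To our knowledge, the trade-off between explicit and implicit calls on the same operator has not been determined.

It does not follow by juxtaposing the classical examples. A single implicit call solves an example involving only one operator. An example made of two gradients is solved by accelerated explicit steps. We need one problem that resists both kinds of calls, and its construction is the main contribution. The upper bound combines known techniques, credited where they are used.

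### 1.5 Contents

Section 2 collects three lemmas. Section 3 proves part (i) of Theorem 1.1, and Section 4 proves part (ii). Section 5 draws consequences for the algorithms of [1]. All constants hidden in $O(\cdot)$ are absolute.

## 2. Preliminary results

We use two standard facts, both recalled in [1]. An $\ell$-Lipschitz gradient of a convex function is $1/\ell$-cocoercive. The sum of a $1/\ell_1$-cocoercive and a $1/\ell_2$-cocoercive operator is $1/(\ell_1+\ell_2)$-cocoercive.

**Lemma 2.1** (Lieder [14], applied to $\mathrm{Id}-2G/\ell$). *Let $G$ be $1/\ell$-cocoercive with a zero $p$. The iteration*
$$x_{k+1}=\tfrac1{k+2}x_0+\tfrac{k+1}{k+2}\big(x_k-\tfrac2\ell G(x_k)\big)$$
*satisfies $\|G(x_k)\|\le\ell\|x_0-p\|/(k+1)$.*

The next lemma is the accumulative regularization of Allen-Zhu [2] and Lan–Ouyang–Zhang [13], written for operators.

**Lemma 2.2.** *Let $G_0$ be monotone and Lipschitz, with a zero $p_0$, and let $d=\|x_0-p_0\|$. Given $\sigma_1>0$, define*
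$$\sigma_j=2^{j-1}\sigma_1,\qquad G_j=G_{j-1}+\sigma_j(\,\cdot-x_{j-1}).$$
*Let $p_j$ be the zero of $G_j$, and let $x_j$ satisfy $\|x_j-p_j\|\le\frac14\|x_{j-1}-p_j\|$. Then, for $n\ge1$,*
$$\|G_0(p_n)\|\le3\sigma_1d,\qquad \sigma_n\|x_n-p_n\|\le\sigma_1d .$$

**Proof.** Put $d_j=\|x_j-p_j\|$. Since $p_j=(\mathrm{Id}+\sigma_j^{-1}G_{j-1})^{-1}x_{j-1}$, firm nonexpansiveness gives
$$\|p_j-p_{j-1}\|^2+\|x_{j-1}-p_j\|^2\le d_{j-1}^2 .$$
Hence $d_j\le4^{-j}d$, which yields the second estimate. Also, for $j\le n$,
$$\|p_n-x_{j-1}\|\le\sum_{i=j}^n d_{i-1}\le\tfrac43\,4^{1-j}d .$$
Insert this in $G_0(p_n)=-\sum_{j\le n}\sigma_j(p_n-x_{j-1})$ to get the first estimate. ∎

Note that $G_j=G_0+\sigma(\,\cdot-c)$ for a known point $c$ and a known $\sigma\in[\sigma_j,2\sigma_j]$.

In the last lemma, a small nonpotential term is treated as a gradient error, in the manner of Schmidt–Le Roux–Bach [19].

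**Lemma 2.3.** *Let $G=\nabla\Phi+E$, where $\Phi$ is $1$-strongly convex with $\ell$-Lipschitz gradient, and $E$ is monotone and $\frac1{400}$-Lipschitz. Given $y$, one can find $x$ with $\|G(x)\|\le\frac14\|x-y\|$ using $O(\sqrt\ell)$ evaluations of $G$.*

**Proof.** *Reducing the distance.* Suppose more generally that $\Phi$ is $\mu$-strongly convex, with $\mu\ge1$. Let $p$ be the zero of $G$. Moving a constant vector from $E$ to $\nabla\Phi$, we may assume $E(p)=\nabla\Phi(p)=0$.

Set $a_k=k/(2\ell)$ and $\theta_k=a_1+\dots+a_k$, so that $\ell a_k^2\le\theta_k$. Starting from $z_0=x_0$, iterate
$$y_k=\frac{\theta_{k-1}x_{k-1}+a_kz_{k-1}}{\theta_k},\qquad z_k=z_{k-1}-a_kG(y_k),\qquad x_k=\frac{\theta_{k-1}x_{k-1}+a_kz_k}{\theta_k}.$$
The descent lemma and convexity give
$$\theta_k\Phi(x_k)\le\theta_{k-1}\Phi(x_{k-1})+a_k\Phi(p)+a_k\langle\nabla\Phi(y_k),z_k-p\rangle+\tfrac12\|z_k-z_{k-1}\|^2 .$$
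Therefore $V_k=\theta_k(\Phi(x_k)-\Phi(p))+\frac12\|z_k-p\|^2$ satisfies
$$V_k\le V_{k-1}-a_k\langle E(y_k),z_k-p\rangle .$$

Let $n$ be the first index with $\mu\theta_n\ge32$. Then $n=O(\sqrt{\ell/\mu})$, $n\ge2$, and $\theta_n\le3\theta_{n-1}\le96$. Put $r=\max_{k\le n}\|z_k-p\|$. Each $y_k$ is a convex combination of earlier $z_j$, so
$$V_k\le\tfrac12\|x_0-p\|^2+\tfrac14r^2\qquad(k\le n).$$
It follows that $r^2\le2\|x_0-p\|^2$ and $V_n\le\|x_0-p\|^2$. Strong convexity gives $\|x_n-p\|\le\frac14\|x_0-p\|$.

*Reducing the residual.* Apply Lemma 2.2 from $y$ with $\sigma_1=1/25$, and stop at the first $n$ with $\sigma_n\ge\ell$. By the first part, stage $j$ costs $O(\sqrt{\ell/\sigma_j})$ evaluations. These costs sum to $O(\sqrt\ell)$.

Since $G$ is $2\ell$-Lipschitz, the last point $x$ satisfies $\|G(x)\|\le d/5$, where $d=\|y-p\|$. Strong monotonicity gives $\|x-p\|\le d/5$, and hence $\|x-y\|\ge4d/5$. ∎

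## 3. The lower bound

We build a chain whose links belong alternately to $B$ and to $f$. At equilibrium, each link acts on its two terminals as an ordinary spring. Its internal variables serve to delay explicit calls, and they must do so without increasing the order of the norm of the solution.

Throughout this section $\varepsilon\le10^{-6}\Lambda$. Set
$$n=\lfloor n_0/23\rfloor,\qquad \kappa=\Lambda/16,\qquad \nu=M/16,\qquad \omega=\kappa/\nu\le1 .$$
Since $n_0\ge1000$, we have $n-1\ge n_0/25$.

### 3.1 A potential link

Let $m=\lfloor2\sqrt{L/\Lambda}\rfloor$. Then $m\ge2$, $m\ge\sqrt{L/\Lambda}$ and $4\kappa m^2\le L$.

For $(z,y,z')\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R$, write $\eta_0=z$, $\eta_m=z'$, and $\eta_j=\sqrt m\,y_j$ for $0<j<m$. Define
$$\Pi=\frac{\kappa m}2\sum_{j=1}^m(\eta_j-\eta_{j-1})^2,\qquad \Pi_0=\Pi-\frac\kappa2(z-z')^2 .$$

**Lemma 3.1.** *(i) The Hessians of $\Pi$ and $\Pi_0$ lie between $0$ and $L\,\mathrm{Id}$. The first is tridiagonal. The second is tridiagonal except for its entries $(z,z')$ and $(z',z)$, which equal $\kappa$.*

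*(ii) For all $z,z'$ there is $y$ with $\|y\|\le\max(|z|,|z'|)$ at which*
$$\nabla\Pi=\kappa(z-z')(1,0,\dots,0,-1),\qquad\nabla\Pi_0=0 .$$

**Proof.** The Cauchy–Schwarz inequality gives $\Pi_0\ge0$. Moreover,
$$\Pi_0\le\Pi\le2\kappa m\sum_j\eta_j^2\le2\kappa m^2\|(z,y,z')\|^2 .$$
The entries are read from the definition, using $m\ge2$. For (ii), take $\eta_j$ affine in $j$. ∎

### 3.2 A nonpotential link

This link is modelled on a lossless transmission line, represented by two travelling waves as in wave digital filters [9]. Set
$$\ell=2\lceil n/\omega\rceil,\qquad\tau=\sqrt{\omega/n},\qquad\vartheta=2\arctan\tau,$$
so that $2n/\omega\le\ell\le4n/\omega$. On the coordinates $(z,u_1,\dots,u_\ell,w_1,\dots,w_\ell,z')$, define a linear map $U:X\mapsto\tilde X$ by
$$\tilde u_{j+1}=u_j,\qquad\tilde w_j=w_{j+1}\qquad(1\le j<\ell),$$
$$\binom{\tilde z}{\tilde u_1}=Q\binom z{w_1},\qquad\binom{\tilde z'}{\tilde w_\ell}=Q\binom{z'}{u_\ell},\qquad Q=\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.$$
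The map $U$ is orthogonal. Put $B_0=\nu(\mathrm{Id}-U)$.

**Lemma 3.2.** *The operator $B_0$ is $\lambda$-cocoercive, and $\ker B_0=\ker B_0^*$. For all $z,z'$ there is a vector $X$ with these terminal values, and with constant coordinates $u_j=u$ and $w_j=w$, such that*
$$B_0X=\nu(z-z')(1,0,\dots,0,-1),$$
$$\ell(u^2+w^2)\le2(z+z')^2+2(n/\omega)^2(z-z')^2. \tag{3.1}$$

**Proof.** Orthogonality gives $\langle B_0X,X\rangle=\|B_0X\|^2/(2\nu)\ge\lambda\|B_0X\|^2$. It also shows that $U$ and $U^*$ have the same fixed points.

Define $u,w$ by
$$u+w=\tau(z+z'),\qquad u-w=(z-z')/\tau .$$
Since $(1+\cos\vartheta)\tau=(1-\cos\vartheta)/\tau=\sin\vartheta$, we have
$$u+w\cos\vartheta=\tfrac12(1+\cos\vartheta)(u+w)+\tfrac12(1-\cos\vartheta)(u-w)=z\sin\vartheta .$$
Thus $\tilde u_1=u$. Next,
$$z-\tilde z=(\tau z-w)\sin\vartheta=\tfrac12(\tau+\tau^{-1})(z-z')\sin\vartheta=z-z'.$$
By symmetry, $\tilde w_\ell=w$ and $z'-\tilde z'=z'-z$. The other coordinates are unchanged by $U$. Finally, (3.1) follows from $2(u^2+w^2)=(u+w)^2+(u-w)^2$ and $\ell\le4n/\omega$. ∎

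The length $m$ of a potential link does not depend on $\varepsilon$, whereas $\ell$ grows like $\varepsilon^{-1/2}$. This is the source of the different exponents in $n_f$ and $n_b$.

### 3.3 The chain

Take terminal coordinates $z_1,\dots,z_{2n}$. Link $i$ joins $z_i$ to $z_{i+1}$ and has its own internal coordinates.

- For odd $i$, the link is a copy of $B_0$. Let $B$ be the direct sum of these $n$ copies, extended by zero on all other coordinates.
- For even $i$, the link is a copy of $\Pi$. Let $f$ be the sum of these $n-1$ copies and of $-\kappa z_1+\frac\kappa2z_{2n}^2$.

We call this the *plain chain*.

When $M<L$, so that $\kappa=\nu$, we also use a *masked chain*. In each odd link and for each $j\le\ell/2$, add to $f$ a term $\Pi_0(u_{2j-1},y,u_{2j})$ with new coordinates $y$. We call this term a mask. Its Hessian entry $\kappa$ in position $(u_{2j},u_{2j-1})$ cancels the entry $-\nu$ of $B$ in the same position.

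In both chains, the quadratic terms of $f$ involve disjoint sets of coordinates. Hence (A1) and (A2) hold on the resulting space $\mathbb R^d$.

**Lemma 3.3.** *In both chains, $A$ has a zero $p$ with $\|p\|\le8n^{3/2}$. Every $x$ with $z_{2n}=0$ satisfies $\|A(x)\|\ge\kappa/(4\sqrt n)$.*

**Proof.** *The solution.* Set $z_{2n}=1$. Let $z_i-z_{i+1}$ be $\omega$ for odd $i$ and $1$ for even $i$. Then $0<z_i\le2n$. Fill in the internal coordinates by Lemmas 3.1 and 3.2, and call the resulting vector $p$.

Every link contributes $\kappa$ to $A(p)$ at its left terminal, $-\kappa$ at its right terminal, and zero elsewhere. The masks contribute nothing. The two end terms of $f$ cancel what remains, so $A(p)=0$.

By (3.1), the coordinates $u_j,w_j$ of an odd link contribute at most $34n^2$ to $\|p\|^2$. Its masks add at most half of this. Counting terminals, even links and odd links gives
$$\|p\|^2\le8n^3+4n^3+51n^3\le64n^3 .$$

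*The residual.* Construct $\varphi$ in the same way from the terminal values $z_i=1$. Then
$$\|\varphi\|^2\le2n+n+12n\le16n .$$
The vector $\varphi$ lies in the kernel of $B^*$, and in the kernel of the Hessian of every copy of $\Pi$ and $\Pi_0$. Thus $\langle A(x),\varphi\rangle=-\kappa+\kappa z_{2n}$ for every $x$. The Cauchy–Schwarz inequality concludes the proof. ∎

Now multiply the linear term of $f$ by $R/(8n^{3/2})$. By homogeneity, (A3) holds, and

$$z_{2n}=0\quad\Longrightarrow\quad\|A(x)\|\ge\frac{\Lambda R}{512\,n^2}>\varepsilon R. \tag{3.2}$$

### 3.4 Proof of Theorem 1.1 (i)

Use the masked chain if $M<L$ and $N_f+P_f<N_A$. Otherwise use the plain chain.

**The front.** Order the coordinates along the chain, with the interior of link $i$ between $z_i$ and $z_{i+1}$. In an odd link, list $u_1,\dots,u_\ell$ first and the $w_j$ afterwards. Insert the coordinates of each mask, in their natural order, between its two ends.

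Let $E_k$ be the span of the first $k$ coordinate vectors. To a sequence of calls we attach an index $k$, the *front*, initially equal to $1$. A call replaces $k$ by the least $k'\ge k$ such that all calls of that kind at points of $E_k$ have their answers in $E_{k'}$. We identify the front with the corresponding coordinate.

Both $B$ and $\nabla^2f$ are block diagonal, with blocks that are intervals of coordinates. The blocks of $B$ are the odd links. Those of $\nabla^2f$ are the even links and the masks. All remaining blocks are singletons. Resolvents have the same block structure, and the linear term of $f$ involves only the first coordinate.

No block has a terminal in its interior, so the front cannot jump over a terminal. We charge a call to link $i$ if it is made while the front lies in $[z_i,z_{i+1})$.

Suppose that the front reaches $d$.

**Even links.** In such a link, calls on $B$ do not move the front. An evaluation of $\nabla f$ or $A$ moves it by at most one, because $\nabla^2\Pi$ is tridiagonal. Each even link is therefore charged an implicit call on $f$, or at least $m$ evaluations of $\nabla f$ or $A$. Hence
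$$\frac{n_0}{25}\le n-1\le P_f+\frac{N_f+N_A}m\le n_0W_f. \tag{3.3}$$

**Odd links.** Consider an odd link that is charged no implicit call on $B$. Until the front reaches $u_\ell$, an evaluation of $B$ can move it only as far as the next $u_j$.

In the plain chain, calls on $f$ do not move the front in this link. So the link is charged at least $\ell$ evaluations of $B$ or $A$.

In the masked chain, calls on $f$ cannot jump over a coordinate $u_j$ either. Thus the front visits every $u_j$. While it lies in $[u_{2j-1},u_{2j})$, an evaluation of $A$ moves it by at most one, because the entry $(u_{2j},u_{2j-1})$ of $\nabla^2f+B$ is zero. Each of the $\ell/2$ masks therefore requires $m$ evaluations of $A$, or one call counted in $N_b+N_f+P_f$.

By our choice of chain, both cases give $n\le P_b+2N_b^*/\ell$. Since $2/\ell\le\omega/n\le25n_0/n_b$, we obtain
$$\frac{n_0}{25}\le n\le25\,n_0W_b. \tag{3.4}$$

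Inequalities (3.3) and (3.4) imply $\min(W_f,W_b)\ge1/625$, contrary to the hypothesis. So no sequence of calls within the budgets brings the front to $d$.

**Arbitrary algorithms.** We finish with the standard resisting oracle [5, 21]. For a linear isometry $V:\mathbb R^d\to\mathcal H$ with columns $v_1,\dots,v_d$, consider the pair $f\circ V^*$ and $VBV^*$. It satisfies (A1)–(A3). For $T=\nabla f$ or $T=B$, and $\xi=V^*x$, we have
$$(\mathrm{Id}+sVTV^*)^{-1}x=x+V\big((\mathrm{Id}+sT)^{-1}\xi-\xi\big).$$

Choose the columns while the algorithm runs, so that exactly $v_1,\dots,v_k$ are fixed when the front is $k$. When a point $x$ is queried, require all later columns to be orthogonal to $x$. Then $V^*x\in E_k$, and the answer is determined by the columns up to the new front, which we fix at this moment. At the end, choose the remaining columns orthogonal to $\hat x$ as well.

These choices are possible because $\mathcal H$ is infinite-dimensional, and every answer is correct for the final $V$. The front is less than $d$, so the last coordinate of $V^*\hat x$ vanishes. The conclusion follows from (3.2). ∎

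## 4. An accelerated splitting algorithm

In this section $\varepsilon\le\Lambda$. We write
$$g=f+\tfrac\sigma2\|\cdot-c\|^2,\qquad0\le\sigma\le4\Lambda,$$
where $\sigma$ and $c$ are known.

### 4.1 Inexact implicit steps

For an operator $T$, let $\mathrm{Step}(T;y,s,q)$ be the set of points $x$ such that
$$\|x-y+s(T(x)+q)\|\le\tfrac12\|x-y\|. \tag{4.1}$$
This is the relative error criterion of Solodov–Svaiter [20]. To *perform a step* means to compute such an $x$ together with $T(x)$.

**Lemma 4.1.** *Let $t>0$ and $0<s\le1/(400\Lambda)$.*

*(a) A step of size $t$ for $B$ can be performed with one implicit call, or with $O(1+tM)$ evaluations of $B$.*

*(b) A step of size $s$ for $\nabla g$ can be performed in any of three ways: with one implicit call on $f$; with $O(\sqrt{L/\Lambda})$ evaluations of $\nabla f$; or with $O(\sqrt{L/\Lambda})$ evaluations of $A$ and $O(1)$ evaluations of $B$.*

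*(c) If $M\le L$, a step of size $s$ for $\nabla g+B$ can be performed with $O(\sqrt{L/\Lambda})$ evaluations of $A$.*

**Proof.** An exact resolvent makes the left side of (4.1) zero, and a resolvent of $\nabla g$ is a resolvent of $\nabla f$ with modified arguments. This settles the implicit calls.

(a) The operator $G(x)=x-y+t(B(x)+q)$ is $1$-strongly monotone and $1/(1+tM)$-cocoercive. Let $d$ be the distance from $y$ to its zero. Lemma 2.1 gives $\|G(x)\|\le d/3$ after $O(1+tM)$ evaluations. Then $\|x-y\|\ge2d/3$, and (4.1) follows.

(b) To use gradients, apply Lemma 2.3 to $G(x)=x-y+s(\nabla g(x)+q)$, with $E=0$ and $\ell=O(L/\Lambda)$.

Now consider the third way. If $L<M$, only $O(1)$ gradients are needed, and each is obtained as $A-B$. If $M\le L$, add $E(x)=s(B(x)-B(y))$ to $G$. Once $B(y)$ is known, the new operator is evaluated by calling $A$. Lemma 2.3 then gives (4.1), because $\frac14+\frac1{400}\le\frac12$. One more evaluation of $A$ and of $B$ gives $\nabla g(x)$.

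(c) Apply Lemma 2.3 with $E=sB$. ∎

### 4.2 Lyapunov analysis

The algorithm below combines the separating function of Eckstein–Svaiter's projective splitting [8] with the accelerated proximal steps of Monteiro–Svaiter [15]. Its varying primal–dual metric is in the spirit of Chambolle–Pock [6].

Let $\sigma>0$ and $\alpha=10^{-6}/\Lambda$. It is convenient to start at the index $127$. Define
$$a_k=k\alpha,\qquad t_k=8a_k,\qquad\theta_k=\sum_{j=128}^ka_j,\qquad s_k=\frac{a_kt_k}{\theta_k}\quad(k\ge128),$$
with $\theta_{127}=0$ and $t_{127}=8\cdot127\alpha$. For $k\ge128$ we have $\theta_k\ge\alpha k^2/256$. Hence $s_k\le2048\alpha\le1/(400\Lambda)$.

> **(APS)**
>
> Initialize: $x_{127}=z_{127}=\bar x$. Set $q_{127}=B(\bar x)$ if $M\le L$, and $q_{127}=-\nabla g(\bar x)$ otherwise.
>
> For $k\ge128$:
>
> $y_k=(\theta_{k-1}x_{k-1}+a_kz_{k-1})/\theta_k$,
>
> $x_k\in\mathrm{Step}(\nabla g;y_k,s_k,q_{k-1})$, $\quad v_k=z_{k-1}+(\theta_k/a_k)(x_k-y_k)$,
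>
> $w_k\in\mathrm{Step}(B;z_{k-1},t_k,-q_{k-1})$,
>
> $z_k=z_{k-1}-a_k(\nabla g(x_k)+B(w_k))$, $\quad q_k=q_{k-1}-(w_k-v_k)/(8t_k)$.

**Theorem 4.1.** *Let $0<\sigma\le4\Lambda$, and let $p$ be the zero of $\nabla g+B$. Then $\|x_k-p\|\le\frac14\|\bar x-p\|$ as soon as $\sigma\theta_k\ge32$. This takes $O(\sqrt{\Lambda/\sigma})$ iterations, during which $t_k=O(1/\sqrt{\Lambda\sigma})$.*

**Proof.** *The discrete energy.* Set $q^*=B(p)=-\nabla g(p)$ and
$$\Gamma(x)=g(x)-g(p)+\langle q^*,x-p\rangle,$$
$$\mathcal E_k=\theta_k\Gamma(x_k)+\tfrac12\|z_k-p\|^2+\tfrac12t_k^2\|q_k-q^*\|^2 .$$
Fix $k\ge128$. Write $a,t,v,w$ for the quantities with index $k$, and $z,q$ for those with index $k-1$. Put $u=\nabla g(x_k)$ and $b=B(w)$. The function
$$\psi(z',q')=\langle u+q',v-z'\rangle+\langle b-q',w-z'\rangle$$
is affine, and
$$\psi(p,q^*)-\psi(z,q)=\langle u+b,z-p\rangle+\langle w-v,q-q^*\rangle. \tag{4.2}$$

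*The value of $\psi$ at the current point.* Set
$$\xi=z-v,\quad\eta=t(u+q),\quad\xi'=z-w,\quad\eta'=t(b-q),$$
and let $D$ be the sum of their squared norms. Criterion (4.1) gives $\|\xi-\eta\|\le\frac12\|\xi\|$ and $\|\xi'-\eta'\|\le\frac12\|\xi'\|$. Squaring these inequalities, we get
$$a\psi(z,q)=-\tfrac18\big(\langle\xi,\eta\rangle+\langle\xi',\eta'\rangle\big)\le-D/32 .$$
The updates read $z_k=z-\frac18(\eta+\eta')$ and $tq_k=tq-\frac18(\xi-\xi')$. Expand the squares and use (4.2). The second-order terms total at most $D/64$, so
$$\tfrac12\|z_k-p\|^2+\tfrac{t^2}2\|q_k-q^*\|^2\le\tfrac12\|z-p\|^2+\tfrac{t^2}2\|q-q^*\|^2-a\psi(p,q^*)-\tfrac D{64}. \tag{4.3}$$

*The value of $\psi$ at the solution.* The convex function $\Gamma$ has an $(L+\sigma)$-Lipschitz gradient, which vanishes at $p$. Therefore
$$\Gamma(x_k)-\Gamma(x_{k-1})\le\langle u+q^*,x_k-x_{k-1}\rangle,$$
$$\Gamma(x_k)+\frac{\|u+q^*\|^2}{2(L+\sigma)}\le\langle u+q^*,x_k-p\rangle .$$
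Multiply these by $\theta_{k-1}$ and $a$ respectively, and use $\theta_kx_k-\theta_{k-1}x_{k-1}=av$. Adding the cocoercivity inequality for $B$ gives
$$a\psi(p,q^*)\ge\theta_k\Gamma(x_k)-\theta_{k-1}\Gamma(x_{k-1})+\frac{a\|u+q^*\|^2}{2(L+\sigma)}+\frac aM\|b-q^*\|^2. \tag{4.4}$$

*Decrease of the energy.* By (4.3) and (4.4),
$$\mathcal E_k-\mathcal E_{k-1}\le\tfrac12(t_k^2-t_{k-1}^2)\|q-q^*\|^2-\mathcal S,$$
where
$$\mathcal S=\frac{a\|u+q^*\|^2}{2(L+\sigma)}+a^2\|u+q\|^2+\frac aM\|b-q^*\|^2+a^2\|b-q\|^2 .$$
If $\Lambda=L$, keep the first two terms of $\mathcal S$ and use $L+\sigma\le5\Lambda$. If $\Lambda=M$, keep the last two. In either case, the triangle and Cauchy–Schwarz inequalities yield
$$\mathcal S\ge\frac{a^2}{1+10\Lambda a}\|q-q^*\|^2 .$$
Since $k\ge128$, we have $1+10\Lambda a\le k/64$. Thus
$$\frac{a^2}{1+10\Lambda a}\ge64k\alpha^2\ge\tfrac12(t_k^2-t_{k-1}^2),$$
and $\mathcal E_k\le\mathcal E_{k-1}$.

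*Estimates.* The initialization gives $\|q_{127}-q^*\|\le5\Lambda\|\bar x-p\|$, and $5\Lambda t_{127}\le1$. Consequently
$$\tfrac\sigma2\theta_k\|x_k-p\|^2\le\mathcal E_k\le\mathcal E_{127}\le\|\bar x-p\|^2 .$$
The claims follow from $\theta_k\ge\alpha k^2/256$ and $\sigma\le4\Lambda$. ∎

### 4.3 Proof of Theorem 1.1 (ii)

**Regularization.** Apply Lemma 2.2 to $A$ from $x_0=0$, with $\sigma_1=\varepsilon/4000$. Stop at the first $n$ with $\sigma_n\ge\Lambda$. Each $G_j$ has the form $\nabla g+B$ with $\sigma_j\le\sigma\le4\Lambda$, so (APS) supplies the required point $x_j$. We obtain a computed point $x$ and a point $p$ with
$$\|A(p)\|\le3\sigma_1R,\qquad\Lambda\|x-p\|\le\sigma_1R. \tag{4.5}$$

**The last step.** Write $A=T+T'$, where $T'=B$ if $M\le L$ and $T'=\nabla f$ otherwise. Then $T'$ is $\Lambda$-Lipschitz. With $s=1/(400\Lambda)$, output
$$\hat x\in\mathrm{Step}(T;x,s,T'(x)).$$
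Let $r=\hat x-x+s(T\hat x+T'x)$. We have
$$(\hat x+sT\hat x)-(p+sTp)=r+x-p-s(T'x-T'p)-sA(p).$$
By monotonicity of $T$ and (4.1),
$$\|\hat x-p\|\le\tfrac12\|\hat x-x\|+2\|x-p\|+s\|A(p)\| .$$
Hence $\|\hat x-x\|\le6\|x-p\|+2s\|A(p)\|$. With (4.5), this gives
$$\|A(\hat x)\|\le\Big(\frac3{2s}+\Lambda\Big)\|\hat x-x\|\le4000\,\sigma_1R=\varepsilon R .$$

**Counting the calls.** The costs of the stages form geometric series. Altogether there are $O(n_0)$ steps for each operator, and $O(n_0)$ additional evaluations.

By Lemma 4.1, the work on $f$ can be done with any one of the following:

- $O(n_0)$ implicit calls on $f$;
- $O(n_f)$ evaluations of $\nabla f$;
- $O(n_f)$ evaluations of $A$ and $O(n_0)$ evaluations of $B$.

The work on $B$, including these last evaluations, can be done with $O(n_0)$ implicit calls. Alternatively, stage $j$ takes $O(M/\sigma_j)$ evaluations of $B$, for a total of $O(n_b)$. Any evaluation of $B$ may be replaced by one call on $A$ and one on $f$.

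If $W_f\ge C$, one of $P_f/n_0$, $N_f/n_f$, $N_A/n_f$ is at least $C/3$. If $W_b\ge C$, one of
$$\frac{P_b}{n_0},\qquad\frac{N_b}{n_b},\qquad\frac{\min(N_A,N_f+P_f)}{n_b},\qquad\frac{N_A\sqrt{\Lambda/L}}{n_b}$$
is at least $C/4$. In the first three cases, for $C$ large enough, the work on each operator uses at most half of each budget. It remains to treat the fourth case.

**Evaluations of the sum only.** If $L<M$, then $A$ is $1/(2M)$-cocoercive, and Lemma 2.1 needs $O(n_b)$ evaluations.

If $M\le L$, replace (APS) by the iteration of [20]. With $G=\nabla g+B$ and $s=1/(400M)$, it reads
$$w\in\mathrm{Step}(G;z,s,0),\qquad z^+=z-sG(w).$$
For the zero $p$ of $G$,
$$\|z^+-p\|^2\le\|z-p\|^2-2s\sigma\|w-p\|^2-\tfrac34\|w-z\|^2\le(1-s\sigma)\|z-p\|^2 .$$
Stage $j$ thus takes $O(M/\sigma_j)$ steps, and (4.5) holds again. Perform the last step with $T=A$ and $T'=0$. By Lemma 4.1 (c), the total is $O(n_b\sqrt{L/\Lambda})$ evaluations of $A$, which is within the budget for $C$ large. ∎

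## 5. Consequences and illustrations

**Corollary 5.1** (optimal residual). *With the convention $1/0=+\infty$, set*
$$e=\min\Big\{\frac L{(N_f+N_A)^2},\frac\Lambda{P_f^2}\Big\}+\min\Big\{\frac M{N_b^*},\frac\Lambda{P_b^2}\Big\}.$$
*If $e/\Lambda$ is below a suitable absolute constant, the best worst-case residual of a deterministic algorithm lies between two positive absolute multiples of $eR$.*

**Proof.** We may assume $C\ge1$. For $\varepsilon=C^2e$, both $W_f$ and $W_b$ are at least $C$. For the converse, one of the two minima is at least $e/2$. Taking $\varepsilon=10^{-7}e$ makes the corresponding $W$ at most $10^{-3}$. Apply Theorem 1.1. ∎

**Corollary 5.2** (mixing saves only a constant factor). *Let $\varepsilon\le10^{-6}\Lambda$. Suppose that a deterministic algorithm with $N_A=0$ guarantees the residual $\varepsilon R$. Then so does an algorithm that uses one kind of call on $f$ and one kind on $B$, with each budget increased by at most an absolute factor.*

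**Proof.** By Theorem 1.1 (i), each of $W_f$ and $W_b$ has a summand larger than $1/2000$. Multiply the two corresponding budgets by $\lceil2000C\rceil$, discard the others, and apply part (ii). ∎

The four resulting strategies have the following optimal orders.

| Operations | Calls on $f$ | Calls on $B$ |
|---|---|---|
| $\nabla f$ and resolvent of $B$, as in (DINAAM-split) | $\sqrt{L/\varepsilon}$ | $\sqrt{\Lambda/\varepsilon}$ |
| $\mathrm{prox}_f$ and $B$, as in (DINAAM-split-var) | $\sqrt{\Lambda/\varepsilon}$ | $1/(\lambda\varepsilon)$ |
| both explicit | $\sqrt{L/\varepsilon}$ | $1/(\lambda\varepsilon)$ |
| both implicit | $\sqrt{\Lambda/\varepsilon}$ | $\sqrt{\Lambda/\varepsilon}$ |

**Example 5.1** (the two splittings of [1]). Fix $L$ and $\lambda$, and let $k$ be large. With $k$ calls of each kind used by (DINAAM-split), the optimal worst-case residual has order $LR/k^2$. With those used by (DINAAM-split-var), it has order $R/(\lambda k)$. No vanishing viscosity, geometric damping or longer memory can improve these orders. By Corollary 5.2, interleaving the two schemes gains at most a constant factor over the table.

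**Example 5.2** (the role of nonpotentiality). Take $L=\lambda=1$ and $N_A=0$. If $B$ is known to be a gradient, then $O(\varepsilon^{-1/2})$ explicit calls suffice [13]. For general cocoercive $B$ and $\varepsilon\le10^{-6}$, every successful deterministic algorithm satisfies
$$P_b\sqrt\varepsilon+N_b\,\varepsilon>10^{-3},$$
whatever its budgets for $f$.

## 6. Conclusion, perspectives

For deterministic algorithms and small $\varepsilon$, the feasible budgets for (1.1) are described, up to absolute constants, by one inequality for each operator. In these inequalities, a proximal step on $f$ is worth $\sqrt{L/\Lambda}$ gradients, independently of the accuracy. A resolvent of $B$ is worth $M/\sqrt{\Lambda\varepsilon}$ evaluations of $B$, a number which grows without bound as $\varepsilon\to0$. This quantifies the asymmetry between the potential and nonpotential terms emphasized in [1].

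The constants have not been optimized, and (APS) is meant to establish attainability rather than to be used as it stands. The lower bound uses determinism and a dimension that grows with the budgets. Randomized algorithms, and problems of fixed dimension, are not covered here.
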